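\documentclass[12pt,reqno]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\bR{{\mathbb R}}
\def\bN{{\mathbb N}}
\def\bP{{\mathbb P}}
\def\bE{{\mathbb E}}
\def\bH{{\mathbb H}}
\def\cN{{\mathcal N}}
\def\cA{{\mathcal A}}
\def\cF{{\mathcal F}}
\def\cO{{\mathcal O}}
\def\ua{\uparrow}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Recovering a path up to sign from its quadratic variations: trifractional Brownian motion with $H\le 1/2$ and fractional Brownian motion of order at least five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

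\begin{abstract}
Let $V_N$ be the sum of the squared increments of a process over the partition of $[0,1]$ into $N$ equal intervals. We show in two cases that the numbers $V_N$, $N\in\cN$, almost surely determine the entire path up to sign. The first is trifractional Brownian motion with $H\le1/2$, when $\sum_{N\in\cN}1/N=\infty$. The second is fractional Brownian motion of order at least five, when every positive integer occurs infinitely often as a difference of two elements of $\cN$. An infinite set $\cN$ is not always enough: the powers of two fail for every iterated integral of Brownian motion. As an application, for $H\le 1/2$ the quadratic variations identify the trifractional parameters $H$ and $K$ separately, even if the scale is unknown.
\end{abstract}

\section{Introduction}
By the theorems of Baxter \cite{Baxter} and Gladyshev \cite{Gladyshev}, the normalized quadratic variations of many rough Gaussian processes converge to a constant. Klein and Gin\'e \cite{KleinGine} and Norvai\v{s}a \cite{Norvaisa} widened the scope of these theorems, and Viitasaari \cite{Viitasaari} found general criteria for convergence. A constant limit carries information about the law of the process, but none about which path was observed.

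Han \cite{Han} showed that two families of smooth processes behave differently. The first is the \emph{trifractional Brownian motion} $Z_{H,K}$, $H,K\in(0,1)$, of Lei and Nualart \cite{LeiNualart} and Ma \cite{Ma}. It is centered and Gaussian, and its covariance is
\[
C_{H,K}(s,t)=s^{2HK}+t^{2HK}-(s^{2H}+t^{2H})^K,\qquad s,t\ge0 .
\]
The second is the \emph{$m$-th order fractional Brownian motion} $B_{H,m}$, $H\in(m-1,m)$, of Perrin et al.\ \cite{Perrin}. One obtains it by integrating $m-1$ times from zero a fractional Brownian motion $B$ with index $h=H-m+1$ and $\bE B(1)^2=(\Gamma(2h+1)\sin\pi h)^{-1}$; see also \cite{SottinenViitasaari}. For a function $f$ on $[0,1]$, write
\[
V_N(f):=\sum_{k=1}^N\Big(f\Big(\frac kN\Big)-f\Big(\frac{k-1}N\Big)\Big)^2 .
\]
Along $N=2^n$, Han proved that $NV_N$ has a \emph{random} limit for $B_{H,m}$ with $m\ge2$ and for $Z_{H,K}$ with $HK>1/2$. For $HK<1/2$, the critically normalized sums have no limit in probability. The decay rate of $V_N(Z_{H,K})$ yields the product $HK$ when $HK\le1/2$, and Prakasa Rao \cite{Rao} deduced that the laws belonging to different such products are singular. Recently, Wu and Peng \cite{WuPeng} estimated $HK$ from sampled values by means of the Lamperti transformation.

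So these quadratic variations retain something of the individual path. We ask how much. Each $V_N$ is a single number, which records neither the signs nor the order of the increments, and it does not change if $f$ is replaced by $-f$ or by $f(1)-f(1-\cdot)$. We prove that for $Z_{H,K}$ with $H\le1/2$, and for $B_{H,m}$ with $m\ge5$, the sequence $(V_N)$ nevertheless loses only one global sign.

We know of no earlier work on this inverse problem. The nearest results we know are linear: Ching and Chui \cite{ChingChui}, for example, recover a holomorphic function from its means over equally spaced boundary points. M\"obius inversion, the classical tool for such means, enters one step of our argument.

\section{Statement of main results}\label{sec:main}
We work with continuous versions on $[0,1]$; other intervals $[0,T]$ reduce to this one by self-similarity. Call a set $\cN\subset\bN$ \emph{determining} for a process $X$ if there is a Borel map $\Phi:\bR^{\cN}\to C[0,1]$ such that
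\[
\Phi\big((V_N(X))_{N\in\cN}\big)\in\{X,-X\}\qquad\text{almost surely.}
\]
Ordinary fractional Brownian motion has no determining set, because $B$ and $B(1)-B(1-\cdot)$ have the same law and the same quadratic variations.

Theorems \ref{thm:tri} and \ref{thm:nfbm} give determining sets for the two processes above. The first rests on a deterministic uniqueness result, Proposition \ref{prop:det}. Theorem \ref{thm:neg} exhibits infinite sets that are not determining, and Corollary \ref{cor:par} concerns the parameters. The three theorems are proved in Section \ref{sec:proofs}.

\begin{theorem}\label{thm:tri}
Let $H\in(0,1/2]$, $K\in(0,1)$ and $\sigma>0$. If
\begin{equation}\label{eq:muntz}
\sum_{N\in\cN}\frac1N=\infty,
\end{equation}
then $\cN$ is determining for $\sigma Z_{H,K}$. The map $\Phi$ can be chosen independently of $\sigma$, $H$ and $K$.
\end{theorem}

For example, the primes are determining. Since $t\mapsto Z_{H,K}(\sqrt t)$ has the law of $Z_{H/2,K}$, the theorem holds for all $H\in(0,1)$ if the partition points $k/N$ are replaced by $\sqrt{k/N}$.

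\begin{theorem}\label{thm:nfbm}
Let $m\ge5$ and $H\in(m-1,m)$. If
\begin{equation}\label{eq:diff}
\{N\in\cN:\ N+j\in\cN\}\quad\text{is infinite for every } j\in\bN,
\end{equation}
then $\cN$ is determining for $B_{H,m}$.
\end{theorem}

Sets satisfying \eqref{eq:diff} can be arbitrarily sparse. Neither \eqref{eq:muntz} nor \eqref{eq:diff} is affected by the removal of finitely many elements. Hence, for the processes $X$ in both theorems, the tail $\sigma$-field of $(V_N(X))_{N\in\bN}$ equals $\sigma(X(s)X(t):s,t\in[0,1])$ up to null sets.

Let $\bH:=\{z\in\mathbb C:\Re z>0\}$. Denote by $\cA$ the class of continuous functions $f:[0,\infty)\to\bR$ with $f(0)=0$ that extend holomorphically from $(0,\infty)$ to $\bH$ and satisfy $|f(z)|\le C(1+|z|)^b$ there, for some $C>0$ and $b\in(0,1)$.

\begin{proposition}\label{prop:det}
Let $f\in\cA$ with $f(1)\ne0$. Suppose there are $\lambda>1$ and $x_n\ua\infty$ such that
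\begin{equation}\label{eq:cond}
\frac{2f(x)-f(2x)}{f(1)}\ge1\qquad\text{for all }x\in[x_n,\lambda x_n],\ n\in\bN .
\end{equation}
If $g\in\cA$ and $V_N(g)=V_N(f)$ for all $N$ in a set $\cN$ satisfying \eqref{eq:muntz}, then $g=f$ or $g=-f$.
\end{proposition}

The idea is to interpolate $V_N$ to non-integer $N$ and to let $N$ tend to \emph{zero}, where the problem becomes nearly linear. The interpolation is Euler's device for sums with a fractional number of terms (see \cite{MuellerSchleicher}), and \eqref{eq:muntz} is used as in the complex-analytic proof of the M\"untz--Sz\'asz theorem.

\begin{proof}[Proof of Proposition \ref{prop:det}]
Put $u:=f-g$ and $v:=f+g$, and fix an exponent $b\in(0,1)$ valid for both functions.

\emph{Step 1: interpolation.} For $z\in\bH$ and $x\in\bH\cup\{0\}$, let
\[
\phi_z(x):=\big(u(x+z)-u(x)\big)\big(v(x+z)-v(x)\big),\qquad
\mathcal V(z):=\sum_{j=0}^\infty\big(\phi_z(jz)-\phi_z(jz+1)\big).
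\]
Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|u^{(k)}(x)|+|v^{(k)}(x)|\le C(1+|x|)^b(\Re x)^{-k},\qquad x\in\bH,\ k=0,1,2.
\end{equation}
Moreover, with suprema taken over the segment $[x,x+z]$,
\begin{equation}\label{eq:phi}
|\phi_z'(x)|\le|z|^2\big(\sup|u''|\sup|v'|+\sup|u'|\sup|v''|\big).
\end{equation}
For $j\ge1$, the $j$-th term of $\mathcal V(z)$ is therefore at most $C|z|^2(1+|z|)^{2b}(\Re z)^{-3}j^{2b-3}$ in modulus. Thus $\mathcal V$ is holomorphic in $\bH$, and $w^{-4}\mathcal V(1/w)$ is bounded on $\{\Re w>1\}$.

For $z=1/N$, the series telescopes. Since $\phi_{1/N}(x)=\cO(x^{2b-2})\to0$ as $x\ua\infty$, we get
\[
\mathcal V(1/N)=\sum_{j=0}^{N-1}\phi_{1/N}(j/N)=V_N(f)-V_N(g),\qquad N\in\bN.
\]
By \eqref{eq:muntz}, the zeros of $w^{-4}\mathcal V(1/w)$ violate the Blaschke condition in $\{\Re w>1\}$. Hence $\mathcal V\equiv0$.

In particular, $f(1)^2-g(1)^2=\mathcal V(1)=0$. After replacing $g$ by $-g$ if necessary and dividing both functions by $2f(1)$, we may assume
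\[
u(1)=0,\qquad v(1)=2f(1)=1.
\]
We must show that $u\equiv0$. The term $j=0$ of $\mathcal V(z)$ now equals $(uv)(z)-(uv)(z+1)+u(z+1)$, so $\mathcal V\equiv0$ can be written as
\begin{equation}\label{eq:fixed}
u(z)=\int_0^1\Big((uv-u)'(z+t)+\sum_{j=1}^\infty\phi_z'(jz+t)\Big)\,dt .
\end{equation}

\emph{Step 2: $u$ decays rapidly.} For $R\ge3$ and $\alpha\in[0,1]$, set
\[
S_\alpha:=\{z:|\arg z|\le\alpha,\ |z|\ge Re^{-\alpha}\},\qquad M(\alpha):=\sup_{z\in S_\alpha}|z|^{-b}|u(z)|.
\]
Then $M(1)\le C$ uniformly in $R$, and $S_\alpha$ is invariant under $z\mapsto sz+t$ for $s\ge1$ and $t\ge0$. If $x\in S_\alpha$ and $0<\delta\le1-\alpha$, the disc of radius $\delta|x|/2$ about $x$ lies in $S_{\alpha+\delta}$. Therefore, for $k=0,1,2$,
\[
|u^{(k)}(x)|\le C\delta^{-2}M(\alpha+\delta)|x|^{b-k},\qquad |v^{(k)}(x)|\le C|x|^{b-k}.
\]
Inserting these bounds into \eqref{eq:phi} and \eqref{eq:fixed} gives $|u(z)|\le C\delta^{-2}M(\alpha+\delta)|z|^{2b-1}$ on $S_\alpha$. Hence
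\[
M(\alpha)\le C_0\delta^{-2}R^{b-1}M(\alpha+\delta),
\]
where $C_0$ does not depend on $R$, $\alpha$ or $\delta$. For large $R$, we apply this inequality $\ell:=\lfloor(R^{1-b}/(eC_0))^{1/2}\rfloor$ times with $\delta=1/\ell$. This yields $|u(R)|\le R^bM(0)\le CR^be^{-\ell}$. With $\varepsilon:=(1-b)/3$, the function
\[
F(z):=u(z)\exp(z^\varepsilon)
\]
therefore tends to zero as $z\ua\infty$ along the real axis.

\emph{Step 3: a nonzero $u$ must oscillate.} Let $x\ge1$. By Step 2, the series $\sum_j\phi_x(jx)$ and $\sum_j\phi_x(jx+1)$ converge separately, and they are equal by Step 1. As $u(0)=u(1)=0$, summation by parts gives, for $t\in\{0,1\}$,
\[
\sum_{j=0}^\infty\phi_x(jx+t)=\sum_{j=1}^\infty u(jx+t)\big(2v(jx+t)-v(jx-x+t)-v(jx+x+t)\big).
\]
Separating the terms with $j=1$, we obtain
\begin{equation}\label{eq:rec}
|A(x)u(x)-\widetilde A(x)u(x+1)|\le C\sum_{j=2}^\infty(jx)^b\big(|u(jx)|+|u(jx+1)|\big),
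\end{equation}
where $A(x):=2v(x)-v(2x)$ and $\widetilde A(x):=2v(x+1)-v(2x+1)-1$. By \eqref{eq:cauchy}, as $x\ua\infty$,
\[
A(x)=\cO(x^b),\qquad A(x-1)=A(x)+o(1),\qquad\widetilde A(x)=A(x)-1+o(1).
\]
Since $v=2f-u$ and $f(1)=1/2$, condition \eqref{eq:cond} gives $A\ge1-o(1)$ on $[x_n,\lambda x_n]$.

Suppose that $u\not\equiv0$. Let $y_n$ maximize $|F|$ on $[x_n,\infty)$, and put $a_n:=A(y_n)$. Then $u(y_n)\neq0$, and
\begin{equation}\label{eq:max}
|u(s)|\le|u(y_n)|\exp(y_n^\varepsilon-s^\varepsilon)\qquad\text{for }s\ge x_n .
\end{equation}
Hence the right-hand side of \eqref{eq:rec} is $o(|u(y_n)|)$ both at $x=y_n$ and at $x=y_n-1$. The first choice gives
\begin{equation}\label{eq:an}
a_n=(a_n-1)\rho_n+o(1),\qquad\text{where }\rho_n:=u(y_n+1)/u(y_n)\in[-1,1].
\end{equation}
Thus $|a_n|\le|a_n-1|+o(1)$, which means $a_n\le1/2+o(1)$. It follows that $y_n>\lambda x_n$ for large $n$.

We may now use \eqref{eq:max} at $s=y_n-1$ to get $|u(y_n-1)|\le(1+\cO(y_n^{\varepsilon-1}))|u(y_n)|$. Since $b+\varepsilon<1$, inequality \eqref{eq:rec} at $x=y_n-1$ gives $|a_n-1|\le|a_n|+o(1)$. So $a_n\to1/2$, and \eqref{eq:an} forces $\rho_n\to-1$. Consequently,
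\begin{equation}\label{eq:osc}
F(y_n+1)/F(y_n)\longrightarrow-1 .
\end{equation}

\emph{Step 4: this oscillation is impossible.} We use the Ahlfors--Heins theorem in the form given by Hayman \cite{Hayman}. If $G\not\equiv0$ is holomorphic in $\bH$ and $|G|\le1$, then there is $\tau\in[0,\infty)$ such that $|G(z)|\le e^{-\tau\Re z}$ on $\bH$, and $x^{-1}\log|G(x)|\to-\tau$ as $x\ua\infty$ outside a set $E\subset[1,\infty)$ with $\int_Edx/x<\infty$.

Apply this to a constant multiple of $u(z)/(1+z)$, and choose $s_n\notin E$ with $s_n\ge x_n$ and $s_n/x_n\to1$. Then
\[
e^{-\tau x_n-o(x_n)}\le|F(s_n)|\le|F(y_n)|\le e^{-\tau y_n+o(y_n)} .
\]
Because $y_n>\lambda x_n$, we must have $\tau=0$, and so $|F(y_n)|\ge e^{-o(y_n)}$.

Let $r_n:=(1-1/\lambda)y_n$ and $G_n(z):=F(y_n+z)/F(y_n)$. Then $|G_n|\le1$ on $[-r_n,r_n]$, and $|G_n|\le e^{\delta_nr_n}$ on $\{|z|\le r_n\}$ for some positive $\delta_n\to0$. In the upper and lower halves of this disc, the harmonic measure of the arc at a point $z$ with $|z|\le r_n/2$ is at most $C|z|/r_n$. The two-constants theorem gives $|G_n(z)|\le\exp(C\delta_n|z|)$ for $|z|\le r_n/2$. By the theorems of Montel and Liouville, and since $G_n(0)=1$, we get $G_n\to1$ locally uniformly. At $z=1$ this contradicts \eqref{eq:osc}.
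\end{proof}

The next theorem shows that neither \eqref{eq:muntz} nor \eqref{eq:diff} can be replaced by the assumption that $\cN$ is infinite.

\begin{theorem}\label{thm:neg}
Let $\mathcal D:=\{2^n:n\ge0\}$.
\begin{enumerate}
\item If $HK<1/2$, then some infinite subset of $\mathcal D$ is not determining for $Z_{H,K}$.
\item If $m\ge2$ and $H=m-1/2$, then $\mathcal D$ is not determining for $B_{H,m}$.
\end{enumerate}
\end{theorem}

For four times integrated Brownian motion, say, the dyadic sums studied in \cite{Han} thus do not determine the path. By Theorem \ref{thm:nfbm} they do so, up to sign, once each $V_{2^n}$ is accompanied by one further sum $V_{2^n+j_n}$, where $(j_n)$ takes every positive integer value infinitely often.

Our results concern exact data, and we make no claim of stability under noise. We also leave two ranges open. For $Z_{H,K}$ with $H>1/2$ and uniform partitions, our argument continues the path only to a sector narrower than $\bH$, in which the points $1/N$ are not a set of uniqueness. For $B_{H,m}$ with $m\in\{2,3,4\}$, the path lacks the four derivatives that our proof uses.

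The estimator in \cite{Han} returns the product $HK$. For $H\le1/2$, Theorem \ref{thm:tri} allows us to separate the factors, by the Lamperti averaging also used in \cite{WuPeng}.

\begin{corollary}\label{cor:par}
Under \eqref{eq:muntz}, there is a Borel map that sends $(V_N(\sigma Z_{H,K}))_{N\in\cN}$ to $(\sigma,H,K)$ almost surely, for every $\sigma>0$, $H\in(0,1/2]$ and $K\in(0,1)$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:tri} provides $f=\pm\sigma Z_{H,K}$ on $[0,1]$. Since
\begin{equation}\label{eq:covbound}
0\le C_{H,K}(s,t)\le s^{2HK},
\end{equation}
the covariance of the stationary Gaussian process $e^{-sHK}Z_{H,K}(e^s)$ vanishes at infinity, so this process is mixing. The Borel--Cantelli lemma gives $HK=-\lim_n n^{-1}\log|f(e^{-n})|$. For each integer $j\ge0$, the ergodic theorem gives
\[
\lim_{n\ua\infty}\frac1n\sum_{k=j}^{n}e^{2HKk}f(e^{-k})f(e^{j-k})=\sigma^2C_{H,K}(1,e^j).
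\]
The right-hand side equals $\sigma^2(2-2^K)$ for $j=0$ and tends to $\sigma^2$ as $j\ua\infty$. This identifies $\sigma$ and $K$, and then $H$.
\end{proof}

\section{Proofs}\label{sec:proofs}
We twice use the Lusin--Souslin theorem \cite[Section 15.A]{Kechris}: an injective Borel map from a Borel subset of a Polish space into a Polish space has a Borel image and a Borel inverse. We first check that Proposition \ref{prop:det} applies to trifractional paths.

\begin{lemma}\label{lem:class}
If $H\le1/2$, then almost surely $Z_{H,K}$ belongs to $\cA$, does not vanish at $1$, and satisfies \eqref{eq:cond} for some $\lambda>1$ and $x_n\ua\infty$.
\end{lemma}
\begin{proof}
By \cite{LeiNualart}, we may take $Z_{H,K}(t)=(K/\Gamma(1-K))^{1/2}X_K(t^{2H})$, where
\[
X_K(w)=\int_0^\infty(1-e^{-sw})s^{-(1+K)/2}\,dW_s
\]
and $W$ is a Brownian motion. The integral exists for all complex $w$ with $\Re w\ge0$, and
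\[
\bE|X_K(w)-X_K(w')|^2\le\int_0^\infty\min(4,s^2|w-w'|^2)s^{-1-K}\,ds=C|w-w'|^K .
\]
So $X_K$ has a continuous version on the closed half-plane. Its integral over any fixed triangle in $\bH$ vanishes almost surely, and by Morera's theorem it is holomorphic in $\bH$.

Let $M_n$ be the supremum of $|X_K(w)|$ over $\Re w\ge0$, $|w|\le2^n$. By scaling, $\bE M_n=2^{nK/2}\bE M_0<\infty$. Hence $\sum_n2^{-n/2}M_n<\infty$ almost surely, and $|X_K(w)|\le C(1+|w|)^{1/2}$ with a random constant $C$. Since $z\mapsto z^{2H}$ maps $\bH$ into itself, $Z_{H,K}\in\cA$.

Clearly $Z_{H,K}(1)\ne0$ almost surely. Put $Y(x):=2Z_{H,K}(x)-Z_{H,K}(2x)$. The integral representation shows that $Y(1)$ has positive variance. By continuity, there is $\lambda>1$ with $\bP(Y\ge1\text{ on }[1,\lambda])>0$. As noted after \eqref{eq:covbound}, the process $e^{-sHK}Z_{H,K}(e^s)$ is mixing. So, almost surely, $Y\ge e^{nHK}$ on $[e^n,\lambda e^n]$ for infinitely many $n\in\bN$, and the same is true of $-Y$. This gives \eqref{eq:cond} for either sign of $Z_{H,K}(1)$.
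\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tri}]
We identify each $f\in\cA$ with its restriction to $[0,1]$. By Vitali's theorem, the functions in $\cA$ with given constants $C$ and $b$ form a closed subset of $C[0,1]$, on which the extension to $\bH$ is continuous. It suffices to test \eqref{eq:cond} with rational $\lambda$ and $x_n$. Therefore the set $\mathcal G$ of all $f\in\cA$ that satisfy $f(1)>0$ and \eqref{eq:cond} is Borel.

By Proposition \ref{prop:det}, the continuous map $f\mapsto(V_N(f))_{N\in\cN}$ is injective on $\mathcal G$. Let $\Phi$ be its inverse, extended by zero. It is Borel and depends only on $\cN$. By Lemma \ref{lem:class}, one of $\pm\sigma Z_{H,K}$ lies in $\mathcal G$ almost surely.
\end{proof}

For Theorem \ref{thm:nfbm}, let $X:=B_{H,m}$ with $m\ge5$, and let $h:=H-m+1$ and $B:=X^{(m-1)}$. The correlations between the fluctuations of $V_N$ and $V_{N+j}$ will reveal $X''(t)^2+X''(1-t)^2$. Knowing this function, we can subtract the leading fluctuation exactly, and what remains reveals $X'''(t)^2+X'''(1-t)^2$. These two functions determine $\pm X$.

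In what follows, the symbols $\cO$ and $o$ for random variables refer to the $L^2$-norm. We write $P(1/N)$ for a polynomial in $1/N$ whose coefficients lie in $L^2$ and do not depend on $N$; it may change from line to line. Let $\omega_r$ be the $1$-periodic function with
\[
\omega_r(x)=\frac{(x(1-x))^{r-1}}{r!\,(r-1)!}\quad\text{on }[0,1],\qquad\text{and let}\quad I_{r,N}:=\int_0^1\omega_r(Nt)X^{(r)}(t)^2\,dt .
\]
The next lemma applies Papathanasiou's variance expansion for the uniform law \cite{Papathanasiou} (see also \cite{ErnstReinertSwan}) to each partition interval. We include the short proof.

\begin{lemma}\label{lem:exp}
We have $NV_N(X)=\sum_{r=1}^{m-1}(-1)^{r-1}N^{2-2r}I_{r,N}+\cO(N^{2-2H})$.
\end{lemma}
\begin{proof}
On $[0,1]^2$, define
\[
G_r(x,y):=\frac{\big((x\wedge y)(1-x\vee y)\big)^{r-1}}{((r-1)!)^2},\qquad Q_r(u):=\iint G_r(x,y)u(x)u(y)\,dx\,dy .
\]
Since $\int_0^1G_r(x,y)\,dy=\omega_r(x)$, we have
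\[
Q_r(u)=\int_0^1\omega_r(x)u(x)^2\,dx-\iint_{x<y}G_r(x,y)\big(u(y)-u(x)\big)^2dx\,dy .
\]
For $u\in C^1$, the last integral equals $Q_{r+1}(u')$, because $G_{r+1}(s,t)=\int_0^{s\wedge t}\int_{s\vee t}^1G_r(x,y)\,dy\,dx$.

Apply this for $r=1,\dots,m-1$, starting from $u_k(x):=X'((k+x)/N)$, and average over $k=0,\dots,N-1$. The average of $Q_1(u_k)$ is $NV_N(X)$, and $u_k^{(r-1)}(x)=N^{1-r}X^{(r)}((k+x)/N)$. The final double integral contains squared increments of $N^{2-m}B$ over distances at most $1/N$. It is therefore $\cO(N^{4-2m-2h})=\cO(N^{2-2H})$.
\end{proof}

Integrals against $B$ are pathwise Riemann--Stieltjes integrals. The following lemma is a weak, fractional analogue of the limit theorems for rapidly oscillating stochastic integrals that go back to Rootz\'en \cite{Rootzen}.

\begin{lemma}\label{lem:osc}
Let $\psi(x)=\sum_{l\ne0}c_le^{2\pi ilx}$ be real-valued, with $c_l=\cO(|l|^{-3})$. Let $Y:=X^{(r)}$ with $r\le m-2$, and put
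\[
\xi_N:=N^{h-1/2}\int_0^1\psi(Nt)Y(t)\,dB(t).
\]
Then $(\xi_N)$ is bounded in $L^4$. For every integer $j\ge0$, weakly in $L^2$ as $N\ua\infty$,
\[
\xi_N\longrightarrow0,\qquad\xi_N\xi_{N+j}\longrightarrow\int_0^1Y(t)^2\kappa(jt)\,dt,
\]
where $\kappa(x):=2\sum_{l\ge1}|c_l|^2(2\pi l)^{1-2h}\cos(2\pi lx)$.
\end{lemma}
\begin{proof}
For a piecewise $C^1$ function $f$ supported in $[0,1]$, define $Tf\in L^2(\bR)$ through its Fourier transform by $\widehat{Tf}(\theta)=|\theta|^{1/2-h}\widehat f(\theta)$. The spectral representation of $B$ gives
\begin{equation}\label{eq:iso}
\bE\Big[\int f\,dB\ \overline{\int g\,dB}\Big]=\langle Tf,Tg\rangle_{L^2(\bR)};
\end{equation}
see \cite{PipirasTaqqu}. For $f(t)=1_{[s,1]}(t)e^{i\nu t}$ with $\nu\neq0$, we have $|\widehat f(\theta)|\le2/|\theta-\nu|$, and so
\[
\big\||\nu|^{h-1/2}Tf-f\big\|_{L^2(\bR)}^2\le\frac{2}{\pi|\nu|}\int_\bR\frac{(|x|^{1/2-h}-1)^2}{(x-1)^2}\,dx=\frac C{|\nu|}.
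\]
The integral is finite because $0<h<1$. Summing over $\nu=2\pi lN$, we obtain, uniformly in $s\in[0,1]$,
\[
\big\|N^{h-1/2}T\big(1_{[s,1]}\psi(N\cdot)\big)-1_{[s,1]}\widetilde\psi(N\cdot)\big\|_{L^2(\bR)}\le CN^{-1/2},
\]
where $\widetilde\psi(x):=\sum_{l\ne0}c_l|2\pi l|^{1/2-h}e^{2\pi ilx}$.

Let $\zeta_N(s):=N^{h-1/2}\int_s^1\psi(Nt)\,dB(t)$. By \eqref{eq:iso}, these Gaussian variables have uniformly bounded variances. By the Riemann--Lebesgue lemma, $\bE[\zeta_N(s)G]\to0$ for every $G$ in the closed linear span of $B$, and
\[
\bE[\zeta_N(s)\zeta_{N+j}(s')]=\int_{s\vee s'}^1\widetilde\psi(Nt)\widetilde\psi((N+j)t)\,dt+o(1)\longrightarrow\int_{s\vee s'}^1\kappa(jt)\,dt .
\]
Since $Y\in C^1$ and $Y(0)=0$, we have $\xi_N=\int_0^1Y'(s)\zeta_N(s)\,ds$. This gives the bound in $L^4$.

Let $\Pi$ be a polynomial in finitely many values of $B$. In Isserlis' formula, each pairing that matches one of the variables $\zeta$ with a variable not depending on $N$ tends to zero. By dominated convergence, $\bE[\Pi\xi_N]\to0$ and
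\[
\bE[\Pi\xi_N\xi_{N+j}]\longrightarrow\iint\bE[\Pi\,Y'(s)Y'(s')]\int_{s\vee s'}^1\kappa(jt)\,dt\,ds\,ds'=\bE\Big[\Pi\int_0^1Y(t)^2\kappa(jt)\,dt\Big].
\]
Such polynomials are dense in $L^2(\sigma(B))$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:parts}
Let $2\le r\le m-1$. Put $\psi_0:=\omega_r-\int_0^1\omega_r$, and let $\psi_{i+1}$ be the periodic primitive of $\psi_i$ with mean zero. Then
\begin{equation}\label{eq:crude}
I_{r,N}=P(1/N)+\cO(N^{r-H}).
\end{equation}
If $r\le m-2$, and $\xi_N$ is defined as in Lemma \ref{lem:osc} with $\psi=\psi_{m-r}$, then
\begin{equation}\label{eq:fine}
I_{r,N}=P(1/N)+2(-1)^{m-r}N^{r-H-1/2}\xi_N+\cO(N^{r-H-1}).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that a process $R$ satisfies $\|R(t)-R(s)\|_{L^2}\le C|t-s|^h$. Subtracting $R(k/N)$ on each interval $[k/N,(k+1)/N]$ shows that
\begin{equation}\label{eq:holder}
\int_0^1\psi_i(Nt)R(t)\,dt=\cO(N^{-h}).
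\end{equation}
This applies to all products $R=X^{(k)}X^{(k')}$ with $k,k'\le m-1$.

Let $q:=m-1-r$, $Y:=X^{(r)}$ and $U:=Y^2$. Since $\psi_i(N)=\psi_i(0)$, integrating by parts $q$ times gives
\[
I_{r,N}=P(1/N)+(-N)^{-q}\int_0^1\psi_q(Nt)U^{(q)}(t)\,dt .
\]
As $q+h=H-r$, estimate \eqref{eq:crude} follows from \eqref{eq:holder}. If $q\ge1$, Leibniz' rule gives $dU^{(q)}=2Y\,dB+R\,dt$, where $R$ is a linear combination of products as above. One more integration by parts, together with \eqref{eq:holder}, yields \eqref{eq:fine}. Finally, $\psi_0$ is continuous and piecewise smooth, so the Fourier coefficients of $\psi_{m-r}$ are $\cO(|l|^{-3})$, as Lemma \ref{lem:osc} requires.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nfbm}]
Let $\cF$ be the completed $\sigma$-field generated by $(V_N(X))_{N\in\cN}$. The subspaces $L^1(\cF)$ and $L^2(\cF)$ are closed, hence weakly closed. Put
\[
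\Lambda_r(t):=X^{(r)}(t)^2+X^{(r)}(1-t)^2 .
\]

\emph{Step 1: $\Lambda_2$ and $\Lambda_3$ are $\cF$-measurable.} Define
\[
U_{2,N}:=NV_N(X),\qquad U_{3,N}:=NV_N(X)+N^{-2}I_{2,N}.
\]
The symmetry of $\omega_2$ gives $I_{2,N}=\frac12\int_0^1\omega_2(Nt)\Lambda_2(t)\,dt$. So it is enough to prove the following for $r\in\{2,3\}$: if $U_{r,N}$ is $\cF$-measurable for all $N\in\cN$, then so is $\Lambda_r$.

Let $\beta:=H+r-3/2$. In Lemma \ref{lem:exp}, the term $I_{1,N}$ does not depend on $N$, and the remainder is $o(N^{-\beta})$ because $H>r+1/2$. We apply \eqref{eq:fine} to the $r$-th term and \eqref{eq:crude} to the later ones. This gives
\[
U_{r,N}=\sum_ia_iN^{-i}+2(-1)^{m-1}N^{-\beta}\xi_N+o(N^{-\beta}),
\]
where the sum runs over finitely many integers $i\ge0$ and $a_i\in L^2$.

For $i\le\beta$, the variables $N^i(U_{r,N}-\sum_{k<i}a_kN^{-k})$ converge weakly to $a_i$. This includes the case $i=\beta$, since $\xi_N\to0$ weakly. By induction, all $a_i$ with $i\le\beta$ are $\cF$-measurable. For $N\in\cN$, the same then holds for
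\[
\xi_N^*:=\tfrac12(-1)^{m-1}N^\beta\Big(U_{r,N}-\sum_{i\le\beta}a_iN^{-i}\Big)=\xi_N+o(1).
\]
Now $\xi^*_N\xi^*_{N+j}-\xi_N\xi_{N+j}\to0$ in $L^1$. Let $N\ua\infty$ with $N,N+j\in\cN$, which is possible by \eqref{eq:diff}. Lemma \ref{lem:osc} shows that $\int_0^1X^{(r)}(t)^2\kappa(jt)\,dt$ is $\cF$-measurable for every $j\ge0$.

For $r\in\{2,3\}$, the function $\psi_0$ is a nonzero multiple of the periodic Bernoulli function of degree $2r-2$. Hence $|c_l|$ is proportional to $|l|^{2-r-m}$, and $\kappa(x)$ is a positive multiple of $\sum_{l\ge1}l^{-p}\cos(2\pi lx)$, where $p:=2H+2r-3>1$. Writing $\alpha_j:=\int_0^1\Lambda_r(t)\cos(2\pi jt)\,dt$, we conclude that each
\[
\varrho_j:=\sum_{l\ge1}l^{-p}\alpha_{lj},\qquad j\ge0,
\]
is $\cF$-measurable. Since $|\alpha_j|\le\alpha_0$, inversion with the M\"obius function $\mu$ is legitimate and gives $\alpha_j=\sum_{l\ge1}\mu(l)l^{-p}\varrho_{lj}$. The function $\Lambda_r$ is continuous and symmetric about $1/2$, so Fej\'er's theorem recovers it from $(\alpha_j)$.

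\emph{Step 2: a planar curve.} For $g\in C^2[0,1]$, let
\[
\gamma(t):=g(t)+ig(1-t),\qquad J(t):=\Im\big(\overline{\gamma(t)}\gamma'(t)\big)=-g(t)g'(1-t)-g(1-t)g'(t).
\]
Let $\mathcal G'$ be the Borel set of all $g\in C^2[0,1]$ such that $g(0)=0<g(1)$ and $J$ and $J'$ have no common zero in $(0,1)$. We claim that $g\mapsto(|\gamma|^2,|\gamma'|^2)$ is injective on $\mathcal G'$.

Since $J'=\Im(\overline\gamma\gamma'')$, the curve $\gamma$ does not vanish on $(0,1)$ when $g\in\mathcal G'$. On that interval,
\[
J^2=|\gamma|^2|\gamma'|^2-\tfrac14\big((|\gamma|^2)'\big)^2,\qquad\frac{\gamma'}\gamma=\frac{\frac12(|\gamma|^2)'+iJ}{|\gamma|^2}.
\]
Suppose that $g,\widetilde g\in\mathcal G'$ have the same image. Then $\widetilde J^2=J^2$. The zeros of $J$ are simple, so $\widetilde J/J$ extends continuously to $(0,1)$ and is constantly $1$ or $-1$. Thus $\widetilde\gamma=c\gamma$ or $\widetilde\gamma=c\overline\gamma$ for a constant $c$ with $|c|=1$. Both curves are real and positive at $t=1$, so $c=1$. Taking real parts gives $\widetilde g=g$.

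\emph{Step 3: one of $\pm X''$ lies in $\mathcal G'$ almost surely.} Let $g:=X''$, which is $C^2$ because $m\ge5$. Then $g(0)=0$, and almost surely $g(1)\ne0$ and $J(1/2)=-2g(1/2)g'(1/2)\ne0$. As $J(1-t)=J(t)$, it remains to exclude common zeros of $J$ and $J'$ in each compact interval $S\subset(0,1/2)$. By Bulinskaya's lemma \cite[Chapter 1]{AzaisWschebor}, a process with $C^1$ paths almost surely has no such zeros if its one-dimensional densities are uniformly bounded.

For $t\in S$, the variables $g(t)$, $g'(t)$, $g(1-t)$ and $g'(1-t)$ are integrals against $B$ of nonzero multiples of
\[
(t-s)_+^{m-3},\qquad(t-s)_+^{m-4},\qquad(1-t-s)_+^{m-3},\qquad(1-t-s)_+^{m-4}.
\]
These functions of $s\in[0,1]$ are linearly independent, so by \eqref{eq:iso} the four variables form a nondegenerate Gaussian vector. By compactness, its density is at most $Ce^{-c|x|^2}$, uniformly in $t\in S$. The law of $J(t)$ is therefore dominated by a fixed multiple of the law of $\eta_1\eta_4+\eta_2\eta_3$, with i.i.d.\ centered normal $\eta_i$. The latter is a Laplace law, which has a bounded density.

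For $g=\pm X''$, we have $(|\gamma|^2,|\gamma'|^2)=(\Lambda_2,\Lambda_3)$. By the three steps and the Lusin--Souslin theorem, $\operatorname{sgn}(X''(1))X''$ is $\cF$-measurable. Integrating twice from zero shows that $\operatorname{sgn}(X''(1))X$ is $\cF$-measurable. It thus agrees almost surely with a Borel function of $(V_N(X))_{N\in\cN}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
\emph{Part 1.} Let $D$ be the Malliavin derivative with respect to $Z:=Z_{H,K}$, and let $\mathsf M(U):=(\langle DU_i,DU_j\rangle)_{i,j}$ be the Malliavin matrix of a random vector $U$. We use a theorem of Nourdin and Poly \cite{NourdinPoly}; see also \cite{NourdinNualartPoly}. If the vectors $F_n$ have components in a fixed finite sum of Wiener chaoses, converge in law, and satisfy $\liminf_n\bE\det\mathsf M(F_n)>0$, then they converge in total variation.

Put $\Delta_{N,k}:=N^{HK}(Z(k/N)-Z((k-1)/N))$ and
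\[
\Theta_N:=N^{2HK}V_N(Z)=\sum_{k\le N}\Delta_{N,k}^2,\qquad\text{so that}\qquad D\Theta_N=2\sum_{k\le N}\Delta_{N,k}\,D\Delta_{N,k}.
\]
The covariances $\phi_{j,k}:=\bE[\Delta_{N,j}\Delta_{N,k}]$ do not depend on $N$. By \cite[Lemma 3.1]{Han}, $\phi_{k,k}=\cO(k^{2HK-2})$, which is summable. Hence the tails of both sums are small in $L^1$, uniformly in $N$, and the law of $\Theta_N$ converges to some law $\pi$. By \eqref{eq:covbound}, $\bE[\Delta_{N,k}Z(t)]\to0$ for fixed $k$ and $t$. Thus $D\Delta_{N,k}\to0$ weakly, and any finite family of the $\Delta_{N,k}$ is asymptotically independent of $Z$.

Let $U$ be a vector of quadratic polynomials in values of $Z$ with $\bE\det\mathsf M(U)>0$, and write $\mathcal L(U)$ for its law. By the preceding paragraph, $\mathcal L(U,\Theta_N)\to\mathcal L(U)\otimes\pi$ weakly. Likewise, $\mathsf M(U,\Theta_N)$ converges in law to the block diagonal matrix formed by $\mathsf M(U)$ and an independent nonnegative variable with mean $4\sum_{j,k}\phi_{j,k}^2>0$. Fatou's lemma gives $\liminf_N\bE\det\mathsf M(U,\Theta_N)>0$. So $\mathcal L(U,\Theta_N)$ converges in total variation, and for large $N$ the vector $(U,\Theta_N)$ again satisfies the assumption made on $U$.

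Starting from $U=Z(1)^2$, we choose $N_1<N_2<\cdots$ in $\mathcal D$ such that the total variation error at step $k$ is at most $2^{-k-1}$. Then the law of $(Z(1)^2,\Theta_{N_1},\Theta_{N_2},\dots)$ differs from $\mathcal L(Z(1)^2)\otimes\pi^{\otimes\bN}$ by at most $1/2$ on every Borel set. If $Z(1)^2$ were a Borel function of $(\Theta_{N_k})_k$, the graph of that function would have mass one under the first law. It would have mass zero under the second, because $\mathcal L(Z(1)^2)$ has no atoms. Hence $\{N_k:k\in\bN\}$ is not determining.

\emph{Part 2.} Let $X:=B_{m-1/2,m}$, so that $B=X^{(m-1)}$ is a Brownian motion. Fix $L\in\mathcal D$ with $L>2m$. For $0\le k<L$ and $t\in[0,1/L]$, write
\[
X(k/L+t)=p_k(t)+b_k(t),
\]
where $p_k$ is the polynomial of degree less than $2m$ that matches the derivatives of orders $0,\dots,m-1$ at both endpoints.

On each of the $L$ blocks, split the white noise $dB$ into its projection onto the polynomials of degree less than $m$ and an independent remainder. The $m$-fold integral of the remainder vanishes at both endpoints, together with its first $m-1$ derivatives. The rest of $X$ on the block is a polynomial of degree less than $2m$. So this integral is $b_k$, and $p=(p_k)_k$ depends only on the projections. Thus the $b_k$ are i.i.d.\ nonzero centered Gaussian processes, independent of $p$.

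Since $L>2m$, we can choose a unit vector $e\in\bR^L$, measurably in $p$, with $\sum_ke_kp_k=0$. Let $O:=\mathrm{Id}-2ee^{\top}$, and define $\widetilde X$ on the blocks by $p+Ob=O(p+b)$. Given $p$, the vectors $Ob$ and $b$ have the same law, so $\widetilde X$ and $X$ have the same law.

If $L$ divides $N$, then $V_N(\widetilde X)=V_N(X)$ because $O$ is orthogonal. If $N$ divides $L$, the same holds because the two paths agree at the points $k/L$. This covers all $N\in\mathcal D$. However, almost surely $\widetilde X\ne X$, since $\sum_ke_kb_k$ has the law of $b_0$, and $\widetilde X\ne-X$, since $\widetilde X(1)=X(1)\ne0$. Therefore $\mathcal D$ is not determining.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AzaisWschebor} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{Baxter} G. Baxter. A strong limit theorem for Gaussian processes. \emph{Proc. Amer. Math. Soc.}, 7:522--527, 1956.
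\bibitem{ChingChui} C.-H. Ching and C. K. Chui. Recapturing a holomorphic function on an annulus from its mean boundary values. \emph{Proc. Amer. Math. Soc.}, 41(1), 1973.
\bibitem{ErnstReinertSwan} M. Ernst, G. Reinert, and Y. Swan. On infinite covariance expansions. arXiv:1906.08376, 2019.
\bibitem{Gladyshev} E. G. Gladyshev. A new limit theorem for stochastic processes with Gaussian increments. \emph{Theory Probab. Appl.}, 6:52--61, 1961.
\bibitem{Han} X. Han. A Gladyshev theorem for trifractional Brownian motion and $n$-th order fractional Brownian motion. arXiv:2105.02385, 2021.
\bibitem{Hayman} W. K. Hayman. Questions of regularity connected with the Phragm\'en--Lindel\"of principle. \emph{J. Math. Pures Appl.}, 35:115--126, 1956.
\bibitem{Kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{KleinGine} R. Klein and E. Gin\'e. On quadratic variation of processes with Gaussian increments. \emph{Ann. Probab.}, 3:716--721, 1975.
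\bibitem{LeiNualart} P. Lei and D. Nualart. A decomposition of the bifractional Brownian motion and some applications. \emph{Statist. Probab. Lett.}, 79:619--624, 2009.
\bibitem{Ma} C. Ma. The Schoenberg--L\'evy kernel and relationships among fractional Brownian motion, bifractional Brownian motion, and others. \emph{Theory Probab. Appl.}, 57:619--632, 2013.
\bibitem{MuellerSchleicher} M. M\"uller and D. Schleicher. Fractional sums and Euler-like identities. \emph{Ramanujan J.}, 21:123--143, 2010.
\bibitem{Norvaisa} R. Norvai\v{s}a. A complement to Gladyshev's theorem. \emph{Lith. Math. J.}, 51:26--35, 2011.
\bibitem{NourdinNualartPoly} I. Nourdin, D. Nualart, and G. Poly. Absolute continuity and convergence of densities for random vectors on Wiener chaos. \emph{Electron. J. Probab.}, 18, 2013.
\bibitem{NourdinPoly} I. Nourdin and G. Poly. Convergence in total variation on Wiener chaos. \emph{Stochastic Process. Appl.}, 123:651--674, 2013.
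\bibitem{Papathanasiou} V. Papathanasiou. Variance bounds by a generalization of the Cauchy--Schwarz inequality. \emph{Statist. Probab. Lett.}, 7:29--33, 1988.
\bibitem{Perrin} E. Perrin, R. Harba, C. Berzin-Joseph, I. Iribarren, and A. Bonami. $n$th-order fractional Brownian motion and fractional Gaussian noises. \emph{IEEE Trans. Signal Process.}, 49:1049--1059, 2001.
\bibitem{PipirasTaqqu} V. Pipiras and M. S. Taqqu. Integration questions related to fractional Brownian motion. \emph{Probab. Theory Related Fields}, 118:251--291, 2000.
\bibitem{Rao} B. L. S. Prakasa Rao. Singularity for bifractional and trifractional Brownian motions based on their Hurst indices. arXiv:2105.07156, 2021.
\bibitem{Rootzen} H. Rootz\'en. Limit distributions for the error in approximations of stochastic integrals. \emph{Ann. Probab.}, 8:241--251, 1980.
\bibitem{SottinenViitasaari} T. Sottinen and L. Viitasaari. Transfer principle for $n$th order fractional Brownian motion with applications to prediction and equivalence in law. arXiv:1801.07574, 2018.
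\bibitem{Viitasaari} L. Viitasaari. Necessary and sufficient conditions for limit theorems for quadratic variations of Gaussian sequences. \emph{Probab. Surv.}, 16:62--98, 2019.
\bibitem{WuPeng} W. Wu and Q. Peng. Estimation of the self-similarity index of non-stationary increments self-similar processes via Lamperti transformations. arXiv:2602.21764, 2026.
\end{thebibliography}
\end{document}
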